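\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem*{circintro}{Theorem \ref{Thm:circuits} (informal)}
\newtheorem*{topintro}{Theorem \ref{Thm:topdeg} (informal)}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\frakP}{\mathfrak{P}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{Short Proofs of Finiteness for Matroids with Graph Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the two finiteness theorems of Kir\'aly, Rosen and Theran for symmetric matroids on an array with a fixed number of rows: (a) the bound on the number of columns of a circuit, and (b) the finiteness, up to symmetry, of the set of minimal top-degrees.

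For (a), we count the elements of a basis with one element added, column by column. This gives the same constant, with no lemma on the structure of circuits and without the hypothesis of row symmetry.

For (b), a Vandermonde-type determinant replaces multihomogenization, MH-bases and Noetherianity up to symmetry. Higman's lemma is not used, and the proof supplies a formula bounding the number of columns.
\end{abstract}

\section{Introduction}

\subsection{Circuits under Graph Symmetry}

Algebraic matroids record which coordinates of a variety satisfy a polynomial relation. In \emph{low-rank matrix completion} and \emph{bipartite rigidity}, the coordinates form an array, and permuting its rows or columns preserves dependence. A minimal dependent set, or circuit, can then be regarded as an unlabelled bipartite graph. Sturmfels asked the following (see \cite[Section 1.6]{KRT}):
\begin{center}
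\emph{If the number of rows is fixed, are there only finitely many \textbf{circuit graphs}?}
\end{center}
Kir\'aly, Rosen and Theran \cite[Theorem 4.3]{KRT} answered this for all matroids with this symmetry, by an explicit bound on the number of columns that a circuit meets. We regard that bound as the main theorem of their paper.

\subsection{Degrees of Relations}

A finer invariant of a polynomial relation than its support is its \emph{top-degree}, the array of its degrees in the individual variables. The corresponding question is:
\begin{center}
\emph{Are there, up to symmetry, only finitely many \textbf{minimal top-degrees}?}
\end{center}
The affirmative answer \cite[Theorem 5.2]{KRT} is the algebraic companion of the circuit bound. It needs its own proof, since a minimal top-degree need not be supported on a circuit.

\subsection{Main Contributions}
\begin{itemize}
\item We prove the circuit bound by a single count, assuming only column symmetry.
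\item We prove finiteness of minimal top-degrees from one determinant and Dickson's lemma. For matrices with $m$ rows and rank at most $r$, the proof bounds the number of columns by $2^{r+1}\binom{m}{r+1}$. The argument in \cite{KRT} gives no numerical bound.
\end{itemize}

\subsection{Context and Novelty}
We know of no proofs of the two general theorems other than those in \cite{KRT}.

\subsubsection{Matroid Theory}
The proof of the circuit bound in \cite[Sections 4.3--4.4]{KRT} uses relative ranks and row symmetry to establish an extension property for independent sets. It deduces that edges at vertices of small degree are bridges, and hence that circuits have large minimum degree. This is compared with a rank estimate on the columns of the circuit. The treatment of matrix completion by Kir\'aly, Theran and Tomioka \cite[Section 6.2]{KTT} also goes through minimum degrees.

We keep from these papers the idea of comparing a count by columns with the rank. The change is to count a \emph{spanning} set containing the circuit, which removes all of the intermediate statements. The minimum degree bound is in fact false under our hypotheses (Remark~\ref{Rem:degree}). The eventual linearity of the rank, which is needed to state the theorem, is known; see \cite{KRT} and, for complete graphs, \cite{Kalai} and \cite[Lemma 2.1]{Gar}.

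\subsubsection{Symmetric Ideals}
The proof for top-degrees in \cite[Sections 5.3--5.5]{KRT} doubles the variables, develops MH-bases, and applies Noetherianity up to symmetry \cite{HS}. The latter rests on equivariant Gr\"obner bases and Higman's lemma \cite{Hig}; see \cite{Dra}. One could apply Higman's lemma directly to the top-degrees, but the difficulty of having arbitrarily many columns would then stay inside that lemma. We resolve it by linear algebra over an integral domain. This uses primality, which is a hypothesis of the theorem, although the older method does not need it.

Producing a determinant by copying a relation to unused columns is not our idea. Nagpal and Snowden \cite[Proposition 2.6]{NS} show that, for one row, every non-zero symmetric ideal contains a discriminant. For several rows, \cite[Corollary 8.4]{Alt} finds alternants in a symmetric prime ideal in terms of the degree of a relation. What we add is that the determinant can be chosen to repeat any column of a minimal top-degree, and that this bounds the number of columns.

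\subsection{A Reading Guide to the Main Theorems}
The two proofs are independent of each other. Both work with columns that the given circuit or polynomial does not use.

\begin{circintro}
If $n$ columns have rank $\rho n+\beta$ for all large $n$, then a circuit meets at most $\beta+1$ columns.
\end{circintro}

\begin{topintro}
A prime ideal stable under column permutations has finitely many minimal top-degrees up to symmetry. The determinants in the ideal bound their number of columns.
\end{topintro}

The introduction of \cite{KRT} highlights three further statements, on realizations and circuit polynomials. For completeness, Propositions~\ref{Prop:crypto} and~\ref{Prop:circpoly} prove these too. Those two arguments are standard (compare \cite{DL,RST}), and the finiteness proofs do not use them.

\section{Symmetries and Realizations}

\subsection{Preliminaries}

\begin{Not}
We write $\NN=\{1,2,\dots\}$, $\NN_0=\NN\cup\{0\}$ and $[n]=\{1,\dots,n\}$. The number $m$ of rows is fixed, $E_n=[m]\times[n]$, and \emph{column $j$} is the set $[m]\times\{j\}$. Permutations move only finitely many columns. Vectors and arrays are compared entry by entry. The letter $K$ denotes a field.
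\end{Not}

From matroid theory we use that the rank function is submodular, that independent sets extend to bases, and that a basis with one element added contains exactly one circuit \cite[Chapter 1]{Oxley}.

We also use \emph{Dickson's lemma} \cite{Dic}: every antichain in $\NN_0^k$ is finite. Indeed, every infinite sequence in $\NN_0$ has a non-decreasing subsequence. Applying this to each coordinate in turn gives two comparable terms in any infinite sequence in $\NN_0^k$.

\begin{Def}
A \emph{column-symmetric matroid} $\M$ on $[m]\times\NN$ is a sequence of matroids $\M_n$ on $E_n$, each a restriction of the next and each invariant under permutations of its columns. The circuits of $\M$ are the circuits of the $\M_n$, and $\rk$ denotes their common rank function.
\end{Def}

The \emph{one-sided bipartite graph matroid limits} of \cite{KRT} are the column-symmetric matroids that are also invariant under row permutations.

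\subsection{Fields, Varieties and Ideals}

\begin{Prop}[{\cite[Theorem 2.2]{KRT}}]\label{Prop:crypto}
Let $K$ be algebraically closed and $E$ finite. The following data correspond under canonical, commuting bijections, and corresponding data define the same matroid on $E$:
\begin{itemize}
\item[(a)] a field extension $K(\alpha_e:e\in E)$ with its generators, up to isomorphism, where $S\subseteq E$ is independent if $(\alpha_e)_{e\in S}$ is algebraically independent;
\item[(b)] an irreducible variety $V\subseteq K^E$, where $S$ is independent if the projection of $V$ to $K^S$ is dense;
\item[(c)] a prime ideal $\frakP\subseteq K[X_e:e\in E]$, where $S$ is independent if $\frakP\cap K[X_e:e\in S]=0$.
\end{itemize}
\end{Prop}
\begin{proof}
Send $(\alpha_e)$ to the kernel of $X_e\mapsto\alpha_e$, and send $\frakP$ to the classes of the $X_e$ in the fraction field of $K[X]/\frakP$. These maps are mutually inverse, and the Nullstellensatz matches (c) with (b). A polynomial in $K[X_e:e\in S]$ lies in $\frakP$ if and only if it vanishes at $(\alpha_e)_{e\in S}$, and also if and only if it vanishes on the projection of $V$.
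\end{proof}

\begin{Rem}
Definitions 2.6 and 2.8 of \cite{KRT} speak of surjective projections and regular sequences. The hyperbola $X_1X_2=1$ shows that these cannot be taken literally. We use the definitions of \cite{RST}, which agree with \cite[Remark 2.7]{KRT}.
\end{Rem}

\section{Limit Matroids and their Circuits}

\subsection{Average Rank and Realization Size}

Let $\M$ be column-symmetric, and let $h(n)$ be the rank of the union of any $n$ columns. Submodularity, applied to two such unions sharing $n-1$ columns, gives $h(n+1)+h(n-1)\le 2h(n)$. The increments $h(n+1)-h(n)$ thus form a non-increasing sequence in $\NN_0$, and are eventually constant.

\begin{Def}
The \emph{average rank} $\rho$ is the eventual value of $h(n+1)-h(n)$. The \emph{realization size} $\kappa$ is the least $n\ge0$ at which this value is taken, and the \emph{realization rank} is $\alpha=h(\kappa)$. Thus
\begin{equation}\label{eq:rank}
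h(n)=\alpha+\rho(n-\kappa)\qquad\text{for all } n\ge\kappa .
\end{equation}
\end{Def}

\subsection{The Circuit Bound}

The following contains \cite[Theorem 4.3]{KRT} and its corollary.

\begin{Thm}\label{Thm:circuits}
Let $\M$ be a column-symmetric matroid on $[m]\times\NN$. If a circuit $C$ meets exactly $\ell$ columns, then
\[
\ell\le\alpha-\rho\kappa+1 .
\]
In particular, $\M$ has finitely many circuits up to column permutations.
\end{Thm}
\begin{proof}
Choose $n>\kappa$ with $C\subseteq E_n$. Pick $e\in C$, extend $C\setminus\{e\}$ to a basis $B$ of $\M_n$, and put $S=B\cup\{e\}$. Then $S$ has $h(n)+1$ elements, and $C$ is the only circuit in $S$.

An independent subset of $E_n$ that avoids a column has at most $h(n-1)=h(n)-\rho$ elements. Deleting any column from $B$ leaves such a set, so every column contains at least $\rho$ elements of $B$, and hence of $S$. Deleting from $S$ a column that meets $C$ also leaves such a set, so each of these $\ell$ columns contains at least $\rho+1$ elements of $S$. Summing over the $n$ columns gives
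\[
h(n)+1\ge\rho n+\ell ,
\]
which is the bound, by \eqref{eq:rank}. Every circuit can therefore be moved into the finite set $E_{\alpha-\rho\kappa+1}$.
\end{proof}

For circuits supported on $m'$ given rows, apply the theorem to the restriction of $\M$ to those rows. Under row symmetry, the resulting bound for $\M$ depends only on $m'$. This is the form stated in the introduction of \cite{KRT}.

\begin{Rem}\label{Rem:degree}
The proof in \cite{KRT} relies on a circuit having more than $\rho$ elements in each column that it meets. This fails without row symmetry. Let $m=2$, let the first row consist of coloops, and let the second row be one parallel class. Then $h(n)=n+1$ for $n\ge1$, so $\rho=1$, while every circuit has one element in each of two columns. Theorem~\ref{Thm:circuits} still applies, and holds with equality.
\end{Rem}

\paragraph{Determinantal matroids}
For matrices of rank at most $r<m$, one has $h(n)=r(m+n-r)$ for $n\ge r$. The theorem gives $\ell\le r(m-r)+1$, as in \cite{KRT}.

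\section{Top-Degrees and Circuit Polynomials}

\subsection{Top-Degrees and Alternants}

Let $R=K[X_{ij}:i\in[m],\,j\in\NN]$, with $K$ any field, and let $\frakP\subset R$ be a prime ideal stable under column permutations.

\begin{Def}
The \emph{top-degree} of a non-zero $f\in R$ is the array $(\deg_{X_{ij}}f)_{i,j}$. Its columns are vectors in $\NN_0^m$, almost all zero. A \emph{minimal top-degree} of $\frakP$ is a minimal element among the top-degrees of the non-zero polynomials in $\frakP$.
\end{Def}

\begin{Rem}
Stability of $\frakP$ is implicit in the statement of \cite[Theorem 5.2]{KRT} and is used in its proof. Symmetry of the matroid alone is not enough. For $m=1$ and $t$ transcendental, the elements $t^{2^j}$ realize a uniform matroid of rank one, but the relations $X_{1j}-X_{11}^{2^{j-1}}$, $j\ge2$, have pairwise inequivalent minimal top-degrees.
\end{Rem}

\begin{Def}
For $c\in\NN_0^m$, write $X_j^c=\prod_i X_{ij}^{c_i}$. For $a\in\NN_0^m$, let $s(a)=\prod_i(a_i+1)$ be the number of vectors $c\le a$ in $\NN_0^m$. Listing these in any order, define the \emph{alternant}
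\[
\Delta_a=\det\bigl(X_j^c\bigr)_{j\in[s(a)],\;c\le a}.
\]
\end{Def}

The terms in the expansion of this determinant are distinct monomials with coefficients $\pm1$. So $\Delta_a\ne0$, and its top-degree consists of $s(a)$ copies of the column $a$, followed by zeros.

\begin{Lem}\label{Lem:alt}
If $a$ is a non-zero column of a minimal top-degree of $\frakP$, then $\Delta_a\in\frakP$.
\end{Lem}
\begin{proof}
Let $f\in\frakP$ have minimal top-degree, with $a$ in column $k$. After permuting columns, we may assume that $f$ involves none of the columns $1,\dots,s(a)$. Write $f=\sum_{c\le a}f_cX_k^c$, where the $f_c$ do not involve column $k$. Some $f_c$ is non-zero. Its top-degree is strictly smaller than that of $f$, so it is not in $\frakP$. Exchanging columns $k$ and $j$ gives
\[
\sum_{c\le a}f_cX_j^c\in\frakP\qquad\text{for } j=1,\dots,s(a).
\]
Thus, over the integral domain $R/\frakP$, the square matrix $(X_j^c)$ has the non-zero vector $(f_c)$ in its kernel. Its determinant vanishes in $R/\frakP$.
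\end{proof}

\subsection{Finiteness of Minimal Top-Degrees}

The following contains \cite[Theorem 5.2]{KRT}.

\begin{Thm}\label{Thm:topdeg}
Let $A$ be the set of minimal elements of $\{a\in\NN_0^m\setminus\{0\}:\Delta_a\in\frakP\}$. Then $A$ is finite, and every minimal top-degree of $\frakP$ has at most
\[
N=\sum_{a\in A}s(a)
\]
non-zero columns. Up to column permutations, $\frakP$ has finitely many minimal top-degrees.
\end{Thm}
\begin{proof}
The antichain $A$ is finite by Dickson's lemma. Let $D$ be a minimal top-degree. By Lemma~\ref{Lem:alt}, each non-zero column of $D$ is $\ge a$ for some $a\in A$. For a given $a\in A$, at most $s(a)$ columns of $D$ are $\ge a$: otherwise, moving $\Delta_a$ to $s(a)$ of these columns would give a non-zero element of $\frakP$ with top-degree strictly smaller than $D$. So $D$ has at most $N$ non-zero columns.

Every minimal top-degree can therefore be moved into the first $N$ columns. Those supported there form an antichain in $\NN_0^{mN}$, which is finite by Dickson's lemma.
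\end{proof}

In particular, the entries of minimal top-degrees are bounded. For top-degrees supported on a given set of rows, apply the theorem to the intersection of $\frakP$ with the polynomial ring on those rows, which is again prime and stable.

\paragraph{Determinantal matroids}
Let $\frakP$ be the ideal of $(r+1)\times(r+1)$ minors, with $r<m$. If $a$ has at most $r$ non-zero entries, then $\Delta_a\notin\frakP$, because any $r$ rows of a matrix of rank at most $r$ can be prescribed freely. Otherwise, $r+1$ of the vectors $c\le a$ are unit vectors, and Laplace expansion along them shows that $\Delta_a\in\frakP$. So $A$ consists of the $0/1$-vectors with $r+1$ ones, and $N=2^{r+1}\binom{m}{r+1}$.

\subsection{Circuit Polynomials}

\begin{Prop}[{\cite[Lemma 5.6 and Theorem 5.4]{KRT}}]\label{Prop:circpoly}
Let $\alpha_1,\dots,\alpha_n$ be a minimal algebraically dependent family over $K$. Put $L=K(\alpha_1,\dots,\alpha_n)$ and $L_i=K(\alpha_k:k\ne i)$. The ideal $I\subset K[X_1,\dots,X_n]$ of relations is generated by an irreducible polynomial $\theta$, unique up to a scalar. Substituting $\alpha_k$ for all $X_k$ with $k\neq i$ turns $\theta$ into the minimal polynomial of $\alpha_i$ over $L_i$, up to a factor in $L_i^\times$. In particular, $\deg_{X_i}f\ge\deg_{X_i}\theta=[L:L_i]$ for every non-zero $f\in I$.
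\end{Prop}
\begin{proof}
The ideal $I$ is a non-zero prime, so it contains an irreducible $\theta$. By minimality of the family, $\theta$ involves every variable, and we may identify $L_i$ with $K(X_k:k\ne i)$. By Gauss's lemma, $\theta$ is irreducible in $L_i[X_i]$, so it is the minimal polynomial of $\alpha_i$ up to a factor. It therefore divides every $f\in I$ in $L_i[X_i]$ and, by Gauss's lemma again, in $K[X_1,\dots,X_n]$.
\end{proof}

\end{document}
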